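# Nearly Tight Memory Bounds for Deterministic One-Pass Recovery of Low-Tubal-Rank Tensors With Corrupted and Lost Entries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Tensor robust CUR saves memory by keeping a few random slices of a corrupted low-rank tensor and discarding the rest. We ask how much can be discarded when exact recovery must be guaranteed for every pattern of faults. An $n_1\times n_2\times n_3$ tensor of low tubal rank, with $n_1\le n_2$ and finite-precision factors, arrives entry by entry in an arbitrary order. At most a fraction $\alpha$ of each horizontal and lateral slice is corrupted or lost. The column and row spans are $\delta$-spread, a property implied by incoherence. If all data are stored, $\alpha\le\delta/2$ suffices for recovery.

We show that deterministic one-pass compression has a different threshold, of order $\delta^2$. For $\alpha\le c_1\delta^2$, and for fixed rank, precision and spread, we give an algorithm that retains $\sqrt{n_1}\,n_2n_3$ bits up to logarithmic factors. Its running time is exponential. Two lower bounds hold at tubal rank two, for small $\delta$ and for $n_3$ at most a small constant multiple of $n_1$. For every fixed $\alpha>0$, order $\sqrt{n_1}\,n_2n_3$ bits are necessary. For $\alpha\ge C_1\delta^2$, order $n_1n_2n_3$ bits are necessary.

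**INDEX TERMS** Tensor robust PCA, tensor robust CUR, tubal rank, streaming algorithms, memory lower bounds.

## I. INTRODUCTION

Tensor robust principal component analysis (TRPCA) separates a tensor of low tubal rank from sparse gross errors [2]. It keeps the whole data cube in memory, which is a serious obstacle in hyperspectral imaging. Salut and Anderson [1] therefore proposed to keep a few random horizontal and lateral slices, discard everything else, and rebuild the cube from the denoised slices. They measure the saving by the compression ratio.

Such a scheme relies on the faults being unrelated to the choice of slices. Suppose that a fraction $\alpha$ of each slice may be faulty and that fewer than $\alpha n_2$ lateral slices are kept. Then every retained entry of some horizontal slice may be wrong, and that slice cannot be recovered. Linear sketches avoid this problem, but the known ones grow with the number of faults [10], [11]. For constant $\alpha$, their size is proportional to that of the data.

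This raises a basic question: what compression ratio is possible if the data are seen once and recovery must never fail? We allow any deterministic rule for deciding what to remember. Entries may arrive out of order, arrive with wrong values, or not arrive at all. Section III gives the precise model, in which the low-rank part has finite-precision factors and $\delta$-spread spans, and $n_1\le n_2$. Our contributions are the following.

1) For $\alpha\le c_1\delta^2$, we give a deterministic one-pass algorithm with exact recovery. For fixed rank, precision and spread, its compression ratio is $\sqrt{n_1}$ up to logarithmic factors. It needs no bound on the condition number and no joint incoherence (Theorem 1).

2) For small $\delta$, and $n_3$ at most a small constant multiple of $n_1$, we prove that this ratio is optimal up to logarithmic factors. This holds at tubal rank two for every fixed $\alpha>0$ (Theorem 2).

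3) For the same shapes and rank, we prove that the quadratic dependence on $\delta$ is necessary. If $\alpha\ge C_1\delta^2$, a constant number of bits per entry must be retained, although the full data determine the tensor up to $\alpha=\delta/2$ (Theorem 3).

In particular, for $n\times n$ matrices of fixed rank at least two and a small constant fault rate, the deterministic memory requirement is $n^{3/2}$ up to logarithmic factors. Random sampling needs only nearly linear memory for incoherent matrices when the faults are fixed in advance [7].

These results concern memory only. The algorithm uses exhaustive search, and the model has no dense noise. Theorems 2 and 3 use lost entries. When nothing is lost, we prove a weaker bound for matrices that still rules out nearly linear memory (Theorem 4).

## II. RELATED WORK

With all data available, Chandrasekaran et al. [5] and Hsu et al. [6] gave recovery guarantees for deterministic outlier patterns. For $\mu$-incoherent matrices of rank $r$, a fraction of order $1/(\mu r)$ of each row and column can be corrected [6]. Lu et al. [2] treated randomly located outliers under the T-product of Kilmer and Martin [4].

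Cai et al. [3] analyzed robust CUR for matrices with randomly chosen rows and columns. They observed that deterministic selection need not preserve the sparsity of the outliers. Tensor methods of this type appear in [1] and [8]. Cherapanamjeri et al. [7] recover a corrupted incoherent matrix from a nearly linear number of random entries. The guarantees in [3] and [7] require the sample to be independent of the outliers.

Guarantees that hold for all inputs come from linear sketches. Forbes and Shpilka [9] recover an uncorrupted $n\times n$ matrix of rank $r$ from $O(nr)$ fixed measurements. Tanner and Vary [10] recover a low-rank plus sparse matrix from a number of measurements that grows linearly with the number of outliers. Feng and Woodruff [11] use this result in a streaming algorithm for robust PCA against white-box adversaries, and its memory has the same dependence. Subspace tracking [12] and streaming outlier-robust PCA [13] assume that whole vectors arrive and follow a statistical model. We know of no earlier subquadratic deterministic bound, or superlinear lower bound, for a constant fault rate and arbitrary arrival order. A gap between deterministic and randomized streaming is known for graph coloring [14].

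Our proofs use several established ideas. Lemma 2 combines repeated halving of a stream [15] with pessimistic estimators [16]. Lemma 3 uses multiplicative weights [17], with a predictor that may abstain as in [18]. The entropy calculation in Lemma 4 is the area argument from coding theory [19]. We also use the Hoeffding, Bernstein and bounded-differences inequalities, and standard nets of the sphere [20], [21].

## III. PRELIMINARIES

Throughout, $n_1\le n_2$ and $N=n_1n_2n_3$. A *position* is a triple $(i,j,t)$. The horizontal slices of $\mathcal L$ are $\mathcal L_{i::}$, and its lateral slices are $\mathcal L_{:j:}$. We write $[q]=\{1,\dots,q\}$.

### A. T-PRODUCT AND LABELS

For $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{r\times n_2\times n_3}$, the T-product $\mathcal L=\mathcal U*\mathcal V$ has tubal rank at most $r$ and entries

$$\mathcal L_{ijt}=\sum_{s=1}^r\sum_{l}\mathcal U_{isl}\,\mathcal V_{s,j,t-l}=:g_t(u_i,v_j).\tag{1}$$

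Third indices are taken modulo $n_3$. We call the $r\times n_3$ arrays $u_i=\mathcal U_{i::}$ and $v_j=\mathcal V_{:j:}$ the *labels* of the slices.

### B. SPREAD TENSORS

A subspace of $\mathbb R^D$ is *$\delta$-spread* if $\|x_S\|_2^2\le\frac13\|x\|_2^2$ for each of its vectors $x$ and every set $S$ of at most $\delta D$ coordinates. The *column span* of $\mathcal L$ is the set of lateral slices $\mathcal L*\mathcal X$. The *row span* is the set of horizontal slices $\mathcal X*\mathcal L$. Up to a permutation of coordinates, these are the column and row spaces of the block circulant matrix $\mathtt{bcirc}(\mathcal L)$.

Let $\mathcal C(r,\delta,b)$ be the class of tensors $\mathcal U*\mathcal V$ whose factors have signed $b$-bit integer entries and whose two spans are $\delta$-spread. We assume $r\le n_1$ and $\delta\le1$.

Incoherence implies spread. In the normalization of [1], [2], each horizontal slice of the left singular tensor has squared norm at most $\mu r/(n_1n_3)$. A set of $\delta n_1n_3$ coordinates then carries at most a fraction $\delta\mu r$ of the energy of any vector in the column span. The same holds on the other side, so one may take $\delta=1/(3\mu r)$.

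### C. FAULTY STREAMS

A *stream* is a sequence of records $(i,j,t,y)$, in any order, in which no position occurs twice. The values are integers with $|y|\le rn_34^b$, a range that contains all entries of $\mathcal L$. A position is *faulty* if it never occurs or if it occurs with $y\ne\mathcal L_{ijt}$. The stream is *$\alpha$-faulty* for $\mathcal L$ if at most a fraction $\alpha$ of each horizontal slice and each lateral slice is faulty.

A deterministic one-pass algorithm with memory $M$ retains $M$ bits between consecutive records and computes its output from its final state. Computation between records is not charged. The algorithm *recovers* a class if it outputs $\mathcal L$ for every $\mathcal L$ in the class and every $\alpha$-faulty stream for $\mathcal L$.

### D. UNIQUENESS

**Lemma 1:** *If $\mathcal L,\mathcal L'\in\mathcal C(r,\delta,b)$ differ in at most a fraction $\delta$ of each horizontal and lateral slice, then $\mathcal L=\mathcal L'$.*

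*Proof:* Let $A=\mathtt{bcirc}(\mathcal L)$, $A'=\mathtt{bcirc}(\mathcal L')$ and $\Delta=A-A'$. The support $\Omega$ of $\Delta$ occupies at most a fraction $\delta$ of each row and column. Let $P$ be the orthogonal projector onto the column space of $A$.

The columns of $\Delta_1=P\Delta$ lie in the column space of $A$. The rows of $\Delta_2=(I-P)\Delta=-(I-P)A'$ lie in the row space of $A'$. Since $\|\Delta_1\|_F^2+\|\Delta_2\|_F^2=\|\Delta\|_F^2$,

$$\|\Delta\|_F=\|(\Delta_1+\Delta_2)_\Omega\|_F\le\frac{\|\Delta_1\|_F+\|\Delta_2\|_F}{\sqrt3}\le\sqrt{2/3}\,\|\Delta\|_F .$$

Hence $\Delta=0$. □

In particular, the full stream determines $\mathcal L$ whenever $\alpha\le\delta/2$.

## IV. PROPOSED ALGORITHM

**Theorem 1:** *Let $c_1=2800^{-2}$ and $\alpha\le c_1\delta^2$. There is a deterministic one-pass algorithm that recovers $\mathcal C(r,\delta,b)$ from $\alpha$-faulty streams with memory*

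$$O\!\left(\delta^{-2}\,r\,b^2\,\sqrt{n_1}\,n_2n_3\,\log^5N\right).\tag{2}$$

The algorithm produces an approximate copy of every horizontal slice and every lateral slice. Lemma 1 then identifies $\mathcal L$. We describe the procedure for horizontal slices. It does not use $n_1\le n_2$, so it also applies with the first two modes exchanged.

The procedure keeps a global sample whose rate is proportional to $1/\beta$. This is enough to predict most entries of any group of $\beta$ slices before they arrive. Each slice monitors how well it is being predicted. If prediction fails, the slice is stored from then on. Fewer than $\beta$ slices can fail, and balancing the two costs gives $\beta\approx\sqrt{n_1}$.

We use the parameters

$$H=n_2n_3,\qquad\beta=\big\lfloor\sqrt{\min(n_1,n_2)}\big\rfloor,\qquad\eta=\frac{\delta}{2800},\qquad\ell=rbn_3+\lceil\log_2N\rceil+5,$$

$$\Lambda=4\ell n_2,\qquad p=\frac{\Lambda}{\eta^2\beta H},\qquad\Lambda'=3\ell\beta,\qquad p'=\frac{\Lambda'}{\eta H}.\tag{3}$$

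There are at most $2^\ell$ labels. Also $\alpha\le\eta^2$, and $p'\le p$ because $\beta^2\le n_2$. If $p>1/2$, storing all $N\le2pN$ records already meets (2). We therefore assume $p\le1/2$.

### A. DETERMINISTIC SELECTION

The first tool replaces random sampling. A *test* marks some of the records. Whether it marks a record must be determined on arrival, by that record and by information that is retained permanently. We attach an arrival time to each stored record, so its marks can be recomputed later.

**Lemma 2:** *Let $\mathcal T$ be a finite set of tests on a stream of at most $T\ge2$ records. Let $0<p\le1/2$ and $\Lambda\ge\log_2(8(|\mathcal T|+1)T)$. There is a deterministic selector that decides irrevocably, on arrival, whether to select each record, and that holds $O((pT+\Lambda)\log^3T)$ records. At all times, every test $\tau$ satisfies*

$$s(\tau)\le4\big(p\,c(\tau)+\Lambda\big),\qquad p\,c(\tau)\le4\big(s(\tau)+\Lambda\big),\tag{4}$$

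*where $c(\tau)$ counts the marked records so far and $s(\tau)$ counts the selected ones among them.*

*Proof:* Add a test that marks every record. Put $K=\lceil\log_2T\rceil$, $\varepsilon=1/(10K)$ and $z=\lceil200K^2(pT+\Lambda)\rceil$. Besides the selected records, keep buffers numbered $0,\dots,K$. A record $x$ in buffer $h$ has weight $w_x=2^h$. Every arriving record enters buffer $0$.

Whenever a buffer has at least $z$ records, remove $z$ of them and move a *balanced* subset to the next buffer. Balanced means that, for each test marking $m$ of the $z$ records and $m'$ of the subset,

$$|2m'-m|\le\sqrt{2m\Lambda}\le\varepsilon m+\Lambda/(2\varepsilon).$$

By Hoeffding's inequality, a uniformly random subset is balanced with probability at least $1-1/(4T)$.

*The buffers approximate the stream.* A balanced subset has at most $(1+\varepsilon)z/2$ records. The total weight that ever enters buffer $h$ is therefore at most $(1+\varepsilon)^hT\le2T$. Buffer $h$ is halved at most $2T/(2^hz)$ times. It follows that buffer $K$ is never halved, that there are at most $T$ halvings, and that all weights are at most $4T/z\le1/(2p)$.

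Fix $\tau$. Let $w(\tau)$ be the marked weight now in the buffers, and let $t_h$ be the marked weight that has entered buffer $h$. The halvings of buffer $h$ change $w(\tau)$ by at most $\varepsilon t_h+a$ in total, where $a=T\Lambda/(\varepsilon z)\le\Lambda/(20Kp)$. Also $t_0=c(\tau)$ and $t_{h+1}\le(1+\varepsilon)t_h+a$, so $t_h\le2(c(\tau)+Ka)$. Summing over $h$ gives

$$|w(\tau)-c(\tau)|\le c(\tau)/5+\Lambda/p.\tag{5}$$

*The selected records approximate the buffers.* Define

$$\Phi=\sum_\tau\Big[2^{-s(\tau)}\prod_x(1+pw_x/2)+2^{s(\tau)}\prod_x(1-pw_x)\Big],$$

where the products run over the buffered records marked by $\tau$. The selector can compute $\Phi$ from its memory, and all terms are positive.

Suppose that an arriving record were selected with probability $p$. The two terms of a test that marks it would be multiplied in expectation by $(1-p/2)(1+p/2)$ and by $(1+p)(1-p)$. One of the two decisions therefore does not increase $\Phi$, and the selector takes it.

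At a halving, a uniformly random subset leaves the expectation of every term unchanged. Some balanced subset thus multiplies $\Phi$ by at most $(1-1/(4T))^{-1}$, and the selector uses that subset. Consequently $\Phi\le4(|\mathcal T|+1)\le2^\Lambda$ at all times.

On $[0,1/2]$ we have $1+x\ge2^x$ and $1-x\ge4^{-x}$. Hence

$$p\,w(\tau)/2-s(\tau)\le\Lambda,\qquad s(\tau)-2p\,w(\tau)\le\Lambda.$$

Together with (5), these inequalities give (4). The buffers hold $O(Kz)$ records. Applying (4) to the added test bounds the number of selected records. □

### B. PREDICTION BY COMMITMENT

The algorithm forgets when most entries arrived. A prediction is therefore useful only if it never changes after it is made.

A *plan* $Q=(B,(u_a)_{a\in B})$ is a set $B$ of $\beta$ horizontal slices together with a proposed label for each. There are at most $2^{2\ell\beta}$ plans. For each plan and each $j$, Algorithm 1 defines a predictor for the positions $(a,j,t)$ with $a\in B$. It reads only the records chosen by a global selector, in their order of arrival.

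**Algorithm 1** Predictor for Plan $Q$ and Lateral Slice $j$

1. Give each label $v$ weight $1$. All positions are uncommitted.
2. Repeat the following as long as possible. Find the first uncommitted position $(a,j,t)$ for which the labels with some common value $g_t(u_a,v)=y$ carry at least a fraction $1-\eta$ of the weight. Commit that position to $y$, and multiply the weight of every other label by $1+\eta p$.
3. When a selected record $(a,j,t,y)$ with $a\in B$ arrives, halve the weight of every label with $g_t(u_a,v)\ne y$. Return to step 2.

Predictors are never stored. They are recomputed from the plan and the selected records.

**Lemma 3:** *Fix a plan, an index $j$ and a label $v$. Let $W_j$ count the commitments that disagree with $v$, and let $e_j$ count the selected records in step 3 that disagree with $v$. Let $s_j$ count the selected records in step 3 whose positions were uncommitted on arrival. Then*

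$$pW_j+s_j\le\frac2\eta(\ell+e_j)+2\eta p\beta n_3.\tag{6}$$

*Proof:* The total weight starts at no more than $2^\ell$. Each of the at most $\beta n_3$ commitments multiplies it by at most $1+\eta^2p$. Step 3 never increases it. If the position of the record is uncommitted, more than a fraction $\eta$ of the weight disagrees with $y$, so step 3 multiplies the total by at most $1-\eta/2$.

The final weight of $v$ is $(1+\eta p)^{W_j}2^{-e_j}$, and it is at most the total. Therefore

$$W_j\ln(1+\eta p)-e_j\ln2\le\ell\ln2+\eta^2p\beta n_3-\eta s_j/2 .$$

Now use $\ln(1+\eta p)\ge\eta p/2$. □

A record in a slice of $B$ is a *miss* for $Q$ if, on arrival, its position is uncommitted or is committed to a different value.

**Algorithm 2** Copying the Horizontal Slices

1. Run a global selector on all records, with parameters $(p,\Lambda)$ and two kinds of tests.
   - For each plan, mark the records in $B$ whose positions are uncommitted on arrival.
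   - For each plan and each tuple of labels $(v_j)_{j\in[n_2]}$, mark the records $(a,j,t,y)$ with $a\in B$ and $y\ne g_t(u_a,v_j)$.
2. For each slice $i$, run a local selector on its records, with parameters $(p',\Lambda')$. It has one test for each plan containing $i$, which marks the misses for that plan. Write $s_i(Q)$ for the selected count of this test.
3. When $\min_Qs_i(Q)$ first exceeds $344\Lambda'$, *flag* slice $i$. Save a minimizing plan $Q_i$, stop the local selector, and store all later records of the slice.
4. At the end of the stream, choose a minimizing plan $Q_i$ for each unflagged slice.
5. To form the copy of slice $i$, use the values stored in step 3 where they exist. Elsewhere use the commitments of $Q_i$, and put $0$ where there is none.

The global selector has at most $2^{2\ell\beta}(1+2^{\ell n_2})$ tests, and each local selector has at most $2^{2\ell\beta}$. The choices in (3) therefore satisfy the hypothesis of Lemma 2. All marks depend only on the record and on earlier global selections.

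### C. EXACT RECOVERY GUARANTEE

*Proof of Theorem 1:* We first bound the number of flagged slices. Let $B$ be any set of $\beta$ horizontal slices, and let $Q^*$ assign them their true labels. Apply Lemma 3 with the true label $v_j$ for every $j$. Write $W$, $e$ and $s$ for the sums of $W_j$, $e_j$ and $s_j$.

At most $\alpha\beta H$ records in $B$ are corrupted, and $p\alpha\beta H\le\Lambda$. By (4) for the second kind of test, $e\le8\Lambda$. Summing (6) gives

$$pW+s\le\frac2\eta(\ell n_2+8\Lambda)+2\eta p\beta H\le\frac{20\Lambda}{\eta}.$$

Let $A$ count all records in $B$ that arrive at uncommitted positions. By (4) for the first kind of test, $pA\le4(s+\Lambda)$. Hence

$$W+A\le\frac{84\Lambda}{\eta p}=84\eta\beta H.$$

Every miss arrives at an uncommitted position, meets a false commitment, or is corrupted. So $Q^*$ has at most $85\eta\beta H$ misses, and some $i\in B$ has at most $85\eta H$ of them. For this slice, (4) gives

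$$s_i(Q^*)\le4(85\Lambda'+\Lambda')=344\Lambda'$$

throughout the stream, so it is never flagged. Since $B$ was arbitrary, fewer than $\beta$ slices are flagged.

Next we bound the error of each copy. One record raises a selected count by at most one. Thus $s_i(Q_i)\le344\Lambda'+1\le345\Lambda'$ when $Q_i$ is chosen. By (4), the number of misses for $Q_i$ in slice $i$ up to that time is at most

$$4\cdot346\,\Lambda'/p'=1384\,\eta H.$$

Commitments never change, so every error in the copy is one of these misses or a faulty position. The copy therefore differs from $\mathcal L_{i::}$ in at most a fraction $1400\eta=\delta/2$ of its entries.

Run the same procedure for the lateral slices in the same pass. Output any member of $\mathcal C(r,\delta,b)$ whose slices are all within a fraction $\delta/2$ of their copies. The true tensor qualifies, and by Lemma 1 no other tensor does.

It remains to count memory. For the horizontal slices, the numbers of stored records are:

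- $O\big((\ell n_1n_2/(\eta^2\beta)+\ell n_2)\log^3N\big)$ for the global selector;
- $O(n_1\ell\beta\eta^{-1}\log^3N)$ for all local selectors, which also covers the saved plans;
- at most $\beta n_2n_3$ for the flagged slices.

For the lateral slices, exchange $n_1$ and $n_2$. The total is $O(\eta^{-2}\ell\sqrt{n_1}\,n_2\log^3N)$ records of $O(b+\log N)$ bits each, which gives (2). □

## V. IMPOSSIBILITY RESULTS

Let $c_0=10^{-6}$, $\delta_0=c_0/6$ and $C_1=512/c_0^2$. We have not optimized these constants. The classes $\mathcal C(r,\delta,b)$ grow with $r$ and $b$, so the following bounds also hold for larger rank and precision.

**Theorem 2:** *Let $\delta\le\delta_0$ and $0<\alpha\le1$. There is $c=c(\alpha)>0$ such that, if $n_3\le cn_1$, every deterministic one-pass algorithm that recovers $\mathcal C(2,\delta,2)$ from $\alpha$-faulty streams has memory at least $c\sqrt{n_1}\,n_2n_3$.*

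**Theorem 3:** *Let $\delta\le\delta_0$ and $C_1\delta^2\le\alpha\le1$. There is $c=c(\delta)>0$ such that, if $n_3\le cn_1$, every deterministic one-pass algorithm that recovers $\mathcal C(2,\delta,2)$ from $\alpha$-faulty streams has memory at least $cn_1n_2n_3$.*

Table 1 combines these bounds with Theorem 1.

**TABLE 1.** Deterministic one-pass memory for fixed $r,b\ge2$, fixed $\alpha$, fixed small $\delta$, and $n_3\le cn_1\le cn_2$. Logarithmic factors are omitted.

| Fault rate | Memory | Best compression ratio |
|---|---|---|
| $0<\alpha\le c_1\delta^2$ | $\sqrt{n_1}\,n_2n_3$ | $\sqrt{n_1}$ |
| $C_1\delta^2\le\alpha\le\delta/2$ | $n_1n_2n_3$ | $1$ |

Both proofs use the same idea. One slice receives zeros on a set of positions, and later receives nonzero values on a second set. If the two sets are exchanged, the slice changes to a different vector of the same row span. In each phase we hide this slice among others, so that the algorithm cannot remember which set came first.

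### A. TWO AUXILIARY LEMMAS

The first lemma shows that a large set of arrays lets us prescribe one row approximately while changing each other row only slightly. For $q\ge2$, $0<\gamma\le1$ and an integer $G$, put

$$\kappa=\frac{\gamma^4}{256\ln q},\qquad\theta=e^{-\gamma^2G/2}.\tag{7}$$

Two vectors of length $G$ are *close* if they differ in at most $\gamma G$ coordinates.

**Lemma 4:** *Suppose that $k\theta<1/2$ and that $\mathcal A\subseteq[q]^{k\times G}$ has density at least $e^{-\kappa kG}$. Then there are an array $X^0\in\mathcal A$, a set $F$ of cells with at most $\gamma G$ in each row, and a set $I$ of at least $k/2$ rows with the following property. For each $i\in I$, and all but a fraction $\theta$ of the vectors $z\in[q]^G$, some $X\in\mathcal A$ has row $i$ close to $z$ and agrees with $X^0$ outside $F$ and row $i$.*

*Proof:* Let $X$ be uniform on $\mathcal A$, and let $\mathsf H$ denote entropy in nats. Give the cells independent uniform times in $[0,1]$. Let $R_x$ be the set of cells with time at most $x$, and put

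$$d_e(x)=\ln q-\mathbb E\,\mathsf H(X_e\mid X_{R_x\setminus\{e\}}).$$

Each $d_e$ is nonnegative and nondecreasing. The chain rule, applied in time order, gives

$$\sum_e\int_0^1d_e(x)\,dx=kG\ln q-\ln|\mathcal A|\le\kappa kG.$$

Set $\varepsilon=\gamma^2/(16\ln q)$ and $R=R_{1-\varepsilon}$. Then $\sum_ed_e(1-\varepsilon)\le\kappa kG/\varepsilon$.

Now apply the chain rule within row $i$, again in time order, conditioning also on the cells of $R$ outside that row. A cell $e\in R$ is conditioned only on a subset of $R\setminus\{e\}$. A cell outside $R$ loses at most $\ln q$. Hence

$$G\ln q-\mathbb E\,\mathsf H(X_i\mid X_{R\setminus\text{row }i})\le\sum_{e\in\text{row }i}\big(d_e(1-\varepsilon)+\varepsilon\ln q\big).$$

The average of the right side over $i$ is at most $\gamma^2G/8$.

Draw $X^0$ uniformly from $\mathcal A$, and let $F$ be the complement of $R$. Let $P_i$ be the set of $i$th rows of the arrays in $\mathcal A$ that agree with $X^0$ outside $F$ and row $i$. Entropy is at most the logarithm of the support size. By Markov's inequality, the average of $\ln(q^G/|P_i|)$ over $i$ is at most $\gamma^2G/4$ with probability at least $1/2$. By Hoeffding's inequality, some row of $F$ has more than $\gamma G$ cells with probability at most $k\theta<1/2$.

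Fix an outcome that meets both requirements. At least half of the sets $P_i$ then have density at least $\theta$. For each of them, apply the bounded-differences inequality to the Hamming distance from a uniform $z$ to $P_i$. The lower tail shows that the mean distance is at most $\gamma G/2$. The upper tail then shows that the distance exceeds $\gamma G$ with probability at most $\theta$. □

The second lemma provides spread factors. Let $q$ divide $n$, and split $[n]$ into blocks of $q$ indices. A *group* consists of the $q$ pairs $(j,t)$ with $j$ in a given block and a given $t\in[n_3]$. Independently in each group, choose a uniform ordered pair of distinct elements. Put a random sign in $\mathcal V_{1::}$ at the first element and an independent random sign in $\mathcal V_{2::}$ at the second. All other entries of $\mathcal V\in\mathbb R^{2\times n\times n_3}$ are zero.

**Lemma 5:** *For each $q\ge2$ there is $c(q)>0$ such that the following holds with probability at least $0.9$ when $n_3\le c(q)n$. Put $G=nn_3/q$. For every $f\in\mathbb R^{1\times2\times n_3}$ of unit Euclidean norm, the slice $x=f*\mathcal V$ satisfies*

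$$\|x\|_2\ge0.8\sqrt G,\qquad\|x_S\|_2\le0.1\sqrt G\quad\text{whenever }|S|\le c_0G.$$

*Proof:* Fix $f$. Given the locations of the nonzero entries, $x_{jt}$ is a sum with independent random signs. Its variance is at most $1$ and has mean $1/q$. Thus $x_{jt}$ is subgaussian with an absolute constant, $\mathbb Ex_{jt}^2=1/q$, and $\mathbb Ex_{jt}^4\le3/q$. For $\psi(y)=\max(|y|-40,0)\le y^2/40$, it follows that $\mathbb E\psi(x_{jt})^2\le3/(1600q)$.

For fixed $t$, different blocks are independent. By Bernstein's inequality, except with probability $4e^{-c'(q)n}$,

$$0.9\,\frac nq\le\sum_jx_{jt}^2\le1.1\,\frac nq,\qquad\sum_j\psi(x_{jt})^2\le\frac{n}{400q}.$$

Take a union bound over $t$ and over a $0.1$-net of the unit sphere with at most $30^{2n_3}$ points. For $c(q)$ small, the total failure probability is at most $0.1$. On the net,

$$\|x_S\|_2\le40\sqrt{|S|}+\|\psi(x)\|_2\le0.09\sqrt G.$$

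Both $\|x_S\|_2$ and $\|x\|_2$ are seminorms of $f$. On the whole sphere we therefore have $\|x_S\|_2\le0.1\sqrt G$ and $\|x\|_2\ge(\sqrt{0.9}-0.1\sqrt{1.1}/0.9)\sqrt G\ge0.8\sqrt G$. □

### B. PROOFS OF THEOREMS 2 AND 3

We prove both theorems with one construction, using the following parameters.

| | $q$ | $\gamma$ | $k$ | Number of active slices |
|---|---|---|---|---|
| Theorem 2 | $3$ | $\alpha/11$ | $\lfloor\sqrt{\alpha n_1/50}\rfloor$ | $k^2$ |
| Theorem 3 | $\lfloor c_0/(2\delta)\rfloor$ | $1/q$ | $\lfloor n_1/(50q^2)\rfloor$ | $k$ |

In both cases $q\ge3$, $\delta\le c_0/(2q)$ and $32\gamma/q\le\alpha$. Only the *active* horizontal slices will contain faults, and there are at most $\min(\alpha,1/50)\,n_1$ of them.

Put $n=q\lfloor n_2/q\rfloor$. Divide the first $n$ lateral indices of each horizontal slice into $G=nn_3/q$ groups, as in Lemma 5. Define $\kappa$ and $\theta$ by (7). For small $c$, the condition $n_3\le cn_1$ ensures that Lemma 5 applies, that $k\ge1$ and $G\ge2/\kappa$, and that $k\theta\le1/100$.

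Suppose that an algorithm has memory

$$M\le\kappa kG/4.\tag{8}$$

We construct two streams, for different tensors, that lead to the same state. This proves both theorems, because $G\ge n_2n_3/(2q)$.

**Step 1: the first phase.** To *play* an array $X\in[q]^{k\times G}$ on $k$ slices, deliver the value $0$ at element $X_{ag}$ of group $g$ in slice $a$, in lexicographic order.

Independently in each group $g$, choose a uniform ordered pair $(J_g(0),J_g(1))$ of distinct elements. Let $J$ be the set of all chosen elements. For $w\in\{0,1\}^G$, write $J(w)=(J_g(w_g))_g$. For each fixed $w$, this vector is uniform on $[q]^G$.

We claim that there are a state $\sigma$ and a set $I$ of *candidate* slices, with $k/2\le|I|\le k$, for which the following holds with probability at least $1-3k\theta$. Each $a\in I$ has a set $Z_a$ of at most $4\gamma G$ groups and a set $W_a\subseteq\{0,1\}^G$ of density at least $1/2$. For each $w\in W_a$ there is a stream $\Sigma(a,w)$ that leads to $\sigma$. It delivers one zero in each group of each active slice, and it has three properties.

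- **(P1)** In slice $a$, it delivers $J_g(w_g)$ in every group outside a set $D_a(w)$ of at most $\gamma G$ groups.
- **(P2)** In any other candidate $a'$, it delivers elements of $J$ only in groups of $Z_{a'}$.
- **(P3)** The streams $\Sigma(a,w)$ and $\Sigma(a,w')$ differ in at most $\gamma G$ groups of each slice other than $a$.

*For Theorem 3,* play a single array. The arrays that lead to the most popular state $\sigma$ have density at least $2^{-M}$. Lemma 4 gives $X^0$, $F$ and $I$.

Let $W_a$ consist of those $w$ for which the conclusion of Lemma 4 holds with row $a$ and $z=J(w)$. Let $\Sigma(a,w)$ play the resulting array. By Markov's inequality, $W_a$ has density below $1/2$ with probability at most $2\theta$.

Let $Z_a$ consist of the groups with $(a,g)\in F$ or $X^0_{ag}\in J$. Except with probability $\theta$, its size is at most $\gamma G+(2/q+\gamma)G=4\gamma G$. Properties (P1)–(P3) follow from Lemma 4.

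*For Theorem 2,* divide the active slices into $k$ pools of size $k$, and play one array on each pool in turn. For each pool, fix the most popular state at its end, given the state fixed at its beginning. Let $\sigma$ be the last of these states. Apply Lemma 4 to the arrays that make each transition, and take one of the rows it provides as the candidate of that pool. Define $W_a$ as above.

Since $q=3$, the elements outside $J$ form a uniform vector $z\in[3]^G$. Except with probability $\theta$, Lemma 4 gives the pool of $a$ a *default* array whose row $a$ is close to this vector. Let $Z_a$ be the set of groups where they differ. The stream $\Sigma(a,w)$ plays the default array in all other pools. In the pool of $a$, it plays the array given by Lemma 4 for $J(w)$. Again (P1)–(P3) hold, which proves the claim.

**Step 2: the second phase.** Choose independent random signs $y_{jt}$. Given $\mathbf w=(w^a)_{a\in I}\in\prod_aW_a$, define a stream $\Gamma(\mathbf w)$. In each candidate slice $a$ and each group $g\notin Z_a\cup D_a(w^a)$, it delivers the element $J_g(1-w^a_g)$ with its value from $y$.

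Start the algorithm in state $\sigma$. The arrays $\mathbf w$ that lead to the most popular final state have density at least $2^{-|I|-M}$ in $\{0,1\}^{|I|\times G}$. By (8), this is at least $e^{-\kappa|I|G}$. Apply Lemma 4 with alphabet size two, and let the *target* $i$ be one of the rows it provides.

Draw a uniform $w^*\in\{0,1\}^G$. With probability at least $1-2\theta$, there are arrays $\mathbf w$ and $\tilde{\mathbf w}$ leading to that same state such that:

- $w^i$ is close to $w^*$;
- $\tilde w^i$ is close to $1-w^*$;
- $w^a$ is close to $\tilde w^a$ for every $a\ne i$.

The two prefixes

$$\Sigma(i,w^i)\,\Gamma(\mathbf w)\qquad\text{and}\qquad\Sigma(i,\tilde w^i)\,\Gamma(\tilde{\mathbf w})\tag{9}$$

lead to the same state. Neither repeats a position. For the target this follows from (P1), and for the other candidates it follows from (P2).

**Step 3: the two tensors.** Let $\mathcal V_{1::}$ equal $y$ on $J(1-w^*)$, and let $\mathcal V_{2::}$ equal $y$ on $J(w^*)$. Set both to zero elsewhere. Since $J$, $y$ and $w^*$ are independent and uniform, $\mathcal V$ has the law in Lemma 5. Fix an outcome for which that lemma and Steps 1 and 2 all succeed.

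Define $\mathcal L=\mathcal U*\mathcal V$ and $\tilde{\mathcal L}=\tilde{\mathcal U}*\mathcal V$ as follows.

- The target slice is $\mathcal V_{1::}$ in $\mathcal L$ and $\mathcal V_{2::}$ in $\tilde{\mathcal L}$.
- Every other candidate slice is $\mathcal V_{1::}+\mathcal V_{2::}$ in both tensors.
- Every other active slice is zero.
- On an even number $n'\ge n_1/2$ of inactive slices, $\mathcal U$ and $\tilde{\mathcal U}$ equal the transpose of a fixed array satisfying Lemma 5 with $q=2$. Any remaining slice is zero.

The labels of the active slices use only the zero tube and the identity tube $(1,0,\dots,0)$. All factor entries lie in $\{0,\pm1\}$.

Both row spans are $\delta$-spread by Lemma 5, since $\delta n_2n_3\le c_0G$. For the column spans, consider $\mathcal U*f$ with $f$ of unit norm. The inactive slices carry energy at least $0.64\,n'n_3/2\ge0.16\,n_1n_3$. At most $1/64$ of this lies on any $\delta n_1n_3$ coordinates. Each active slice carries energy at most $2$, so together they carry at most $0.04\,n_1$. The energy fraction on such a set is therefore at most $1/64+1/4<1/3$. The same bound holds for $\tilde{\mathcal U}$.

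Thus $\mathcal L$ and $\tilde{\mathcal L}$ are distinct members of $\mathcal C(2,\delta,2)$.

**Step 4: counting faults.** Append one common suffix to the prefixes (9). It delivers, with its true value, every position that occurs in neither prefix and at which $\mathcal L$ and $\tilde{\mathcal L}$ agree. Inactive slices have no faults, and neither do positions outside the groups.

Call a group of an active slice *regular* in the following cases.

- The slice is not a candidate, and the two prefixes agree in the group.
- The slice is a candidate $a\ne i$, the two prefixes agree in the group, and $g\notin Z_a$.
- The slice is the target, $g\notin Z_i\cup D_i(w^i)\cup D_i(\tilde w^i)$, $w^i_g=w^*_g$, and $\tilde w^i_g=1-w^*_g$.

A regular group has no fault in either stream. In the first two cases, both prefixes deliver the same correct records and the suffix delivers the rest. In the third case, each prefix delivers both elements of $J$ with the values of its own tensor, and the suffix again delivers the rest.

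Each active slice has at most $8\gamma G$ irregular groups. For a slice that is not a candidate, (P3) gives $\gamma G$. For a candidate $a\ne i$, there are at most $\gamma G$ from (P3), $4\gamma G$ from $Z_a$, $2\gamma G$ from the two sets $D_a$, and $\gamma G$ from $w^a\ne\tilde w^a$. For the target, the count is $4\gamma G+2\gamma G+2\gamma G$.

An irregular group has at most four faulty positions, namely the two elements of $J$ and the two first-phase positions. Each horizontal slice therefore has at most $32\gamma G\le\alpha n_2n_3$ faults. Each lateral slice has at most $\alpha n_1n_3$, because only active slices contain faults.

The two streams are thus $\alpha$-faulty for $\mathcal L$ and $\tilde{\mathcal L}$ respectively, and they end in the same state. The algorithm is wrong on one of them. □

For $n_3=1$, the matrices in this construction are incoherent with $\mu r=O(q)$. For incoherent matrices, the fault rate at which deterministic compression becomes impossible is therefore of order $(\mu r)^{-2}$. This is the square of the classical rate for robust PCA [6].

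### C. STREAMS WITHOUT LOST ENTRIES

**Theorem 4:** *Let $n_3=1$, $\delta\le1/3$ and $0<\alpha\le1$, and let $n_1$ be sufficiently large in terms of $\alpha$. Every deterministic one-pass algorithm that recovers $\mathcal C(1,\delta,2)$ from all $\alpha$-faulty streams in which every position occurs has memory at least $c(\alpha)\,n_1^{\alpha/3}n_2$.*

*Proof:* Put $R=\lceil2/\alpha\rceil\le3/\alpha$, $G=\lfloor n_2/R\rfloor$, $\gamma=\alpha/2$ and $k=\lfloor(\alpha n_1)^{1/R}\rfloor$. Take $q=2$ in (7), and suppose that $M\le\kappa kG$.

Run a tournament of $R$ rounds among $k^R$ rows. Each round uses a fresh block of $G$ columns. The surviving rows form pools of size $k$, and each pool in turn delivers a $k\times G$ array of signs on that block. Fix the most popular state after each pool. Apply Lemma 4 to the arrays that lead to it, and let one of the rows it provides advance.

There are at most $n_1$ pools, and $2n_1\theta<1$ for large $n_1$. By a union bound, there is $v\in\{\pm1\}^{n_2}$ such that each pool can reach its fixed state with its advancing row close to $v$ on the current block, and also with that row close to $-v$.

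In the first stream, make every advancing row close to $v$. In the second, do the same except that the final winner is close to $-v$ in every round. Complete both streams with the remaining entries of $\mathbf 1v^T$. They end in the same state.

The first stream is $\alpha$-faulty for $\mathbf 1v^T$. The second is $\alpha$-faulty for the matrix obtained by negating the winner's row. Indeed, an eliminated row has at most $G+\gamma n_2\le\alpha n_2$ faults, the winner has at most $\gamma n_2+R\le\alpha n_2$, and a column has at most $k^R\le\alpha n_1$. Both matrices lie in $\mathcal C(1,\delta,2)$, which is a contradiction. Hence $M>\kappa kG\ge c(\alpha)\,n_1^{\alpha/3}n_2$. □

## VI. CONCLUSION

We have determined, up to logarithmic factors, how far a low-tubal-rank tensor with corrupted and lost entries can be compressed in one deterministic pass. The answer applies to fixed rank, precision and small spread $\delta$, with $n_3$ at most a small constant multiple of $n_1$. The best compression ratio is $\sqrt{n_1}$ at fixed fault rates below $c_1\delta^2$. It falls to order one above $C_1\delta^2$, well before the tensor ceases to be identifiable.

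Three questions remain open. The first is whether the memory bound of Theorem 1 can be attained in polynomial time. The second is how the bounds change under dense noise. The third is the exact memory requirement when no entry is lost, which for matrices lies between the bounds of Theorems 4 and 1.
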